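# Exogenous Markov Blankets Identify the Causal Graph of Almost Every $C^k$ Structural Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that nonlinear independent component analysis (ICA) can determine a causal graph from one observational distribution, with no additive or parametric form and no acyclicity assumption. The models have $C^k$ structural equations on a cube, $k\ge2$, and ICA solutions are required to be regular up to the boundary. For every directed graph and almost every model, each $C^k$ solution has a canonical matching with the observed variables, and the Markov blanket of each recovered component contains all parents of its variable. The graph is therefore the intersection of these blankets. If it is acyclic, the true exogenous vector is the unique sparsest solution. For $C^r$ solutions with $k/2+1\le r\le k-1$, the sparsest solutions of an acyclic model give exactly its Markov equivalence class. For $r\le(k-5)/2$, any given edge can be hidden on an open set of models. We also give a consistent estimator that needs no search over graphs or orderings.

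## 1 Introduction

Causal structure learning asks for the graph of direct causes among observed variables. In a structural causal model (SCM), each observed, or endogenous, variable is a function of its parents and of one unobserved exogenous variable. The exogenous variables are independent, so it is natural to look for them with ICA and then read off the graph.

Methods that use a single distribution fall mostly into two groups. Methods based on conditional independence return a Markov equivalence class. They have little to work with inside a nonlinear feedback loop, where the graph implies no conditional independence (Spirtes, 1995; Bongers et al., 2021). Functional methods orient the edges by restricting the equations. LiNGAM uses linear equations and linear ICA (Shimizu et al., 2006), and additive noise models fix the way the noise enters (Peters et al., 2014). With no restriction, every ordering of the variables gives an SCM for the same distribution.

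Dong and Gao (2023) proposed EEMBI to carry the ICA approach beyond linear equations. It generates independent components, matches them to the endogenous variables, and finds parents in the Markov blankets of the components. Its justification takes an independent vector determined by the exogenous variables to be a componentwise function of them. Independence does not imply this, since nonlinear ICA has infinitely many unrelated solutions (Hyvärinen and Pajunen, 1999). Dong and Gao close by asking for an ICA method that recovers the exogenous variables.

We answer this question for almost every $C^k$ model on a cube. The answer depends on the number $r$ of derivatives that an ICA solution is required to have.

1. **If $r=k$**, every solution contains the true directed graph, with or without cycles. For acyclic models, the unique sparsest solution is the exogenous vector (Theorem 6).
2. **If $k/2+1\le r\le k-1$**, every solution contains the true skeleton. For acyclic models, the sparsest solutions are automatically acyclic and give exactly the Markov equivalence class (Theorem 8).
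3. **If $r\le(k-5)/2$**, solutions can omit true edges on an open set of models (Theorem 10).

The closest results obtain identifiability from other sources. Monti et al. (2019), Reizinger et al. (2023) and Montagna and Locatello (2026) use several environments or other non-i.i.d. structure. Zheng et al. (2022) use one distribution and a sparsity condition on the mixing Jacobian. That condition fails when one source reaches every variable that another reaches, as happens along a causal edge. Raskutti and Uhler (2018) and Xi et al. (2023) minimize the number of edges over acyclic candidates only. Ng et al. (2020) study sparsity without that constraint for linear Gaussian models.

Several ideas used here have precedents. Sun et al. (2008) proposed preferring the causal direction with smoother conditionals. Manring and Huang (2026) contrast kinks in source densities with analytic mixing, and Simon et al. (2026) use boundary regularity together with orthogonal Jacobians. Finite smoothness as an obstruction to representation by functions of fewer variables goes back to Vitushkin (1954).

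Section 2 defines the models and ICA solutions. Section 3 treats matching. Section 4 states the identification theorems and the algorithm, and Section 5 examines their sharpness. Section 6 concludes. The longer proofs are in Appendix A.

**Notation:** Nodes are $1,\dots,n$, and $Q=[0,1]^n$. Bold letters denote vectors and vector-valued maps. We write $\mathbf x_T$ for the coordinates in a set $T$, and $\partial_i=\partial/\partial x_i$. Smoothness on $Q$ always includes the boundary.

## 2 Preliminaries

### 2.1 Graphs and Bayesian Networks

A directed graph $\mathcal G$ has no self-loops, but it may have cycles, including two-cycles. The parents of $i$ form the set $Pa_i$, and its family is $Fa_i=\{i\}\cup Pa_i$. The skeleton records which nodes are adjacent. A V-structure is a triple $a\to c\gets b$ with $a,b$ nonadjacent.

A distribution that factorizes over a directed acyclic graph (DAG) satisfies every conditional independence given by d-separation. It is *faithful* if it satisfies no others. We use two standard facts.

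- Two DAGs have the same d-separations, and are called Markov equivalent, exactly when they have the same skeleton and V-structures (Verma and Pearl, 1990). They then admit the same factorizing distributions.
- Every DAG has a strictly positive faithful distribution on binary variables (Meek, 1995).

### 2.2 Structural Causal Model

Consider the equations
$$x_i=f_i(\mathbf x_{Pa_i},e_i),\qquad i=1,\dots,n,$$
where the $e_i$ are independent and uniform on $[0,1]$. Each $f_i$ is $C^k$ and is an increasing diffeomorphism of $[0,1]$ in its last argument. Solving for $e_i$ gives $e_i=g_i(\mathbf x_{Fa_i})$, and we use the $g_i$ as parameters.

**Definition 1.** Let $\mathcal A$ be the affine Banach space of maps $\mathbf g=(g_1,\dots,g_n)$ with $g_i\in C^k([0,1]^{Fa_i})$ and $g_i=x_i$ whenever $x_i\in\{0,1\}$. Put $p_{\mathbf g}=\det D\mathbf g$. The *model space* $\mathcal M_k(\mathcal G)$ is the open subset on which $p_{\mathbf g}>0$ and all $\partial_ig_i>0$.

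For a DAG, $p_{\mathbf g}=\prod_i\partial_ig_i$, so the determinant condition is automatic. In general, a model $\mathbf g$ maps each open face of $Q$, including the interior, properly into itself with nonzero Jacobian. Faces are simply connected, so $\mathbf g$ is a diffeomorphism of $Q$. The equations thus have the unique solution $\mathbf x=\mathbf g^{-1}(\mathbf e)$, with density $p_{\mathbf g}\in C^{k-1}(Q)$. All models have the same support, so the support says nothing about the graph.

We use the infinite-dimensional notion of measure zero of Hunt et al. (1992).

**Definition 2.** A Borel set $\mathcal N\subset\mathcal A$ is *shy* if there is a compactly supported random perturbation $\boldsymbol\xi$ such that $P(\mathbf g+\boldsymbol\xi\in\mathcal N)=0$ for every $\mathbf g\in\mathcal A$. A property holds for *almost every model* if it holds outside a countable union of shy, relatively closed subsets of $\mathcal M_k(\mathcal G)$.

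Shy sets have empty interior, and countable unions of them are shy. Our exceptional sets are therefore both shy and meagre.

### 2.3 Independent Component Analysis

Let $r\ge2$ be an integer. A map is *$r$-regular* if it is $C^{r-1}$ and its derivatives of order $r-1$ are Lipschitz. Every $C^r$ map on $Q$ is $r$-regular.

**Definition 3.** An *unmixing* of a density $p$ is a $C^1$ diffeomorphism $\mathbf h:Q\to Q$ such that $\mathbf h(\mathbf x)$ is uniform on $Q$ when $\mathbf x\sim p$. Equivalently, $|\det D\mathbf h|=p$.

Uniformity is only a normalization. Suppose $r\le k$ and an $r$-regular embedding $Q\to\mathbb R^n$ has independent components under $p_{\mathbf g}$. Its image is a box, and its marginal distribution functions are $r$-regular with positive derivatives. Applying them gives an $r$-regular unmixing.

If $p$ factorizes over a DAG, the conditional distribution functions of the variables given their parents form an unmixing. We call it the *Rosenblatt map* of that DAG (Rosenblatt, 1952). It is as smooth as $p$.

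## 3 Matching of Exogenous Variables

ICA returns its components in no particular order. EEMBI matches them by mutual information. In our setting the boundary fixes the matching.

**Lemma 4.** *Let $\mathbf h$ be an unmixing. There is a unique way to permute its components, and replace some $h_i$ by $1-h_i$, so that*
$$h_i=0\iff x_i=0,\qquad h_i=1\iff x_i=1.$$
*Then $\det D\mathbf h>0$, and for some $M$,*
$$x_i/M\le h_i(\mathbf x)\le Mx_i\quad\text{for all } i. \tag{1}$$

*Proof.* The derivative of $\mathbf h$ maps tangent cones of $Q$ onto tangent cones. It therefore preserves the number of coordinates equal to $0$ or $1$, and $\mathbf h$ permutes the facets. Two facets are disjoint exactly when they are opposite, which gives the first claim. At the origin $D\mathbf h$ is diagonal and positive. Finally, $\mathbf h$ is bi-Lipschitz, and $x_i$ is the distance to the facet $x_i=0$. ∎

From now on all unmixings are matched in this way.

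**Definition 5.** The *exogenous Markov blanket* $MB^e_i(\mathbf h)$ is the smallest set $S$ such that $h_i(\mathbf x)$ is independent of the remaining endogenous variables given $\mathbf x_S$. The *graph of* $\mathbf h$ has an edge $l\to i$ for each $l\in MB_i^e(\mathbf h)\setminus\{i\}$. An unmixing is *sparsest* in a class if its graph has the fewest edges.

Since $h_i(\mathbf x)$ is a function of $\mathbf x$, this conditional independence says that it is almost surely a function of $\mathbf x_S$. Continuity and positivity of the density give
$$MB_i^e(\mathbf h)=\{l:\partial_lh_i\not\equiv0\}.$$
In particular $i\in MB_i^e(\mathbf h)$. The graph of an unmixing may have cycles, and $h_i$ need not be monotone in $x_i$.

## 4 Exogenous Markov Blankets Intersection

### 4.1 Recovering the Directed Graph

The map $\mathbf g$ is an unmixing of $p_{\mathbf g}$. So is its composition with any volume-preserving diffeomorphism of $Q$. Our main theorem says that no such composition can remove a parent without losing regularity.

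**Theorem 6.** *Let $\mathcal G$ be any directed graph and let $k\ge2$. For almost every $\mathbf g\in\mathcal M_k(\mathcal G)$, every $k$-regular unmixing $\mathbf h$ of $p_{\mathbf g}$ satisfies*
$$Fa_j\subset MB_j^e(\mathbf h)\qquad\text{for all } j.$$
*Consequently:*

1. *$Fa_j=\bigcap_{\mathbf h}MB_j^e(\mathbf h)$, where $\mathbf h$ ranges over the $k$-regular unmixings.*
2. *Every sparsest $k$-regular unmixing has graph $\mathcal G$.*
3. *If $\mathcal G$ is acyclic, then $\mathbf g$ is the only sparsest $k$-regular unmixing.*

*Proof.* See Appendix A.

The density contains $\partial_jg_j$, which is one derivative rougher than $g_j$. Near the facet $x_j=0$, only $h_j$ can absorb a rapid oscillation of this term in $x_j$. If $h_j$ ignores a parent $x_l$, it cannot absorb an oscillation whose sign changes with $x_l$. The proof makes this precise simultaneously for all $\mathbf h$.

Any competing SCM supplies an unmixing, so we obtain a statement about SCMs alone.

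**Corollary 7.** *For almost every $\mathbf g\in\mathcal M_k(\mathcal G)$, the following holds for all directed graphs $\mathcal G'$ and all $\mathbf g'\in\mathcal M_k(\mathcal G')$. If $p_{\mathbf g'}=p_{\mathbf g}$, then $\mathcal G\subset\mathcal G'$. If moreover $\mathcal G'=\mathcal G$ is acyclic, then $\mathbf g'=\mathbf g$.*

For acyclic models, the sparsest $C^k$ explanation therefore determines the structural equations, and with them all interventional and counterfactual distributions. SCMs for the other orderings still exist, but they are only guaranteed to be $C^{k-1}$.

### 4.2 Recovering the Equivalence Class

The exact smoothness may be unknown. Much of the structure survives when we ask for only about half as many derivatives.

**Theorem 8.** *Let $k/2+1\le r\le k$. For almost every $\mathbf g\in\mathcal M_k(\mathcal G)$, the $r$-regular unmixings of $p_{\mathbf g}$ have the following properties.*

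1. *For every such $\mathbf h$ and every set $T$ with $j\in T\subset Fa_j$, some $i\in T$ satisfies $T\subset MB_i^e(\mathbf h)$. In particular, the graph of $\mathbf h$ contains the skeleton of $\mathcal G$.*
2. *If $\mathcal G$ has no two-cycles, every sparsest one has exactly the skeleton of $\mathcal G$ and contains all its V-structures.*
3. *If $\mathcal G$ is acyclic and $r\le k-1$, the sparsest ones are exactly the Rosenblatt maps of the DAGs Markov equivalent to $\mathcal G$.*

*Proof.* See Appendix A.

For a DAG, the sets $T$ in part 1 form the support of its characteristic imset (Studený et al., 2010). In part 3, acyclicity of the solution is a conclusion. Part 3 also recovers the exogenous variable of every node whose parents are the same throughout the equivalence class.

### 4.3 Intersection Algorithm

Theorem 6 allows each edge to be decided separately. Let $\mathcal H_R$ consist of the matched $k$-regular diffeomorphisms of $Q$ such that $\det D\mathbf h\ge1/R$, and such that the $C^{k-1}$ norm and the Lipschitz constants of the derivatives of order $k-1$ are at most $R$. For a sample $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$, the mean log-likelihood is
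$$L_N(\mathbf h)=\frac1N\sum_{t=1}^N\log\det D\mathbf h(\mathbf x^{(t)}).$$

> **Algorithm 1: Intersection of exogenous Markov blankets**
>
> **Input:** the sample, $k$, $R$.
>
> 1. Compute $L^*=\max_{\mathcal H_R}L_N$.
> 2. For each $l\ne j$, compute the maximum $L_{lj}$ of $L_N$ over those $\mathbf h\in\mathcal H_R$ with $\partial_lh_j\equiv0$.
> 3. Put $l\to j$ in $\widehat{\mathcal G}$ if $L^*-L_{lj}>1/\log N$.
> 4. Let $\widehat{\mathbf h}$ maximize $L_N$ over those $\mathbf h\in\mathcal H_R$ whose graph is contained in $\widehat{\mathcal G}$.
>
> **Output:** $\widehat{\mathcal G}$ and $\widehat{\mathbf h}$.

**Theorem 9.** *Let $\mathbf g$ satisfy the conclusion of Theorem 6, and let $\mathcal H_R$ contain $\mathbf g$ and the identity. For i.i.d. data from $p_{\mathbf g}$, almost surely $\widehat{\mathcal G}=\mathcal G$ for all large $N$. If $\mathcal G$ is acyclic, then $\widehat{\mathbf h}\to\mathbf g$ in $C^{k-1}(Q)$ almost surely.*

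*Proof.* See Appendix A.

The algorithm uses $n(n-1)+2$ fits. Each is a nonconvex problem, so this count does not imply polynomial running time.

## 5 Sharpness

Theorem 8(3) shows that the condition $r=k$ in Theorem 6 cannot be lowered to $r=k-1$. The next theorem shows that the threshold in Theorem 8(1) is correct up to an additive constant.

**Theorem 10.** *Let $n\ge3$, $r\ge2$ and $k\ge2r+5$. For every $\mathcal G$, there is a neighbourhood of the identity in $\mathcal M_k(\mathcal G)$ with the following property. For every $\mathbf g$ in it and every pair of nodes, $p_{\mathbf g}$ has an $r$-regular unmixing in whose graph that pair is nonadjacent.*

*Proof.* See Appendix A.

The construction lets both components depend on a third variable. Their product, averaged over that variable, cancels the dependence between the pair. Each factor has about half the derivatives of the density.

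Faithfulness cannot replace "almost every", even in Theorem 8(3).

**Example 11.** Let $n=4$, take indices modulo $4$, and put $y_i=x_i-\frac12$. For small $\theta\ne0$, the map $h_i=x_i+\theta x_i(1-x_i)y_{i-1}$ is an unmixing of
$$p=\prod_i(1-2\theta y_iy_{i-1})-\theta^4\prod_ix_i(1-x_i).$$
For consecutive nodes and any conditioning set, the mixed derivative of the corresponding log marginal density is $-2\theta+O(\theta^2)$. For nodes $1,3$ and a conditioning set $W\subsetneq\{2,4\}$, it is $(2-|W|)\theta^2/3+O(\theta^3)$. At fixed interior values of $x_2,x_4$, the density has rank two as a function of $(x_1,x_3)$. The pair $2,4$ is symmetric.

Thus $p$ has no conditional independences and is faithful to a complete DAG with six edges. Yet it has a polynomial unmixing with four.

## 6 Conclusion

For almost every $C^k$ model on a cube, exogenous Markov blankets contain the parents, and their intersection over equally smooth ICA solutions is the causal graph. For acyclic models, sparsity also recovers the exogenous variables. With fewer derivatives, the equivalence class remains identifiable down to $r=k/2+1$.

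These results rely on boundary regularity and on mechanisms that are no smoother than assumed. For example, an acyclic $C^{k+1}$ model with a distinct Markov equivalent DAG is exceptional for Theorem 6. We prove no uniform sample bound. We also leave open the recovery of exogenous variables inside feedback loops, and the smallest $r$ for which Theorem 8(3) holds.

## Appendix A. Proof

Write $S_i=MB_i^e(\mathbf h)$. We first construct a functional of the density. It is small whenever an unmixing omits a required dependence, but it is not small for almost every model.

Put $L=(n+2)k^2$. The functions $1/y,1,y,\dots,y^L$ are linearly independent on $(1,2)$. We can therefore fix $\psi\in C_c^\infty((1,2))$ with $\int\psi(y)\,dy/y=1$ and vanishing moments of orders $0,\dots,L$. For all $c>0$,
$$\int\psi(cy)\frac{dy}{y}=1,\qquad \int\psi^{(b)}(cy)\,y^a\,dy=0\quad(b\ge0,\ 0\le a\le L). \tag{2}$$

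A *probe* is a triple $(j,T,\vartheta)$ with $j\in T$, $|T|\ge2$ and $\vartheta\in\{1,k+1\}$. For $\eta>0$, put $\varepsilon=\eta^\vartheta$ and define scales
$$\varepsilon_j=\varepsilon,\qquad \varepsilon_i=\eta\quad(i\in T\setminus\{j\}).$$
We write $x_i=\varepsilon_iy_i$ for $i\in T$, and $\mathbf z$ for the other coordinates.

For an integer $M\ge1$, let $\mathcal C_M$ be the set of maps $\mathbf z\mapsto\mathbf c(\mathbf z)\in[1/M,M]^T$ with $M$-Lipschitz components. It is compact in the supremum norm. For $\eta\le1/(2M)$, define
$$\Lambda_\eta(\mathbf c,p)=\varepsilon^{1-k}\iint\prod_{i\in T}\psi(c_i(\mathbf z)y_i)\;p(\mathbf x)\,d\mathbf y\,d\mathbf z,$$
where $\mathbf y\in[0,2M]^T$. Call $p$ *flat* for the probe if, for some $M$ and some $\mathbf c\in\mathcal C_M$,
$$|\Lambda_\eta(\mathbf c,p)|\le M\eta\qquad\text{for all }0<\eta\le1/(2M). \tag{3}$$
Since $M$ can be increased, a bound $O(\eta)$ suffices.

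Let $\mathbf h$ be a $2$-regular unmixing of $p$. By (1), the functions $c_i(\mathbf z)=\partial_ih_i(\mathbf 0,\mathbf z)$ belong to $\mathcal C_M$ for large $M$. The components of $\mathbf h(\mathbf x)$ are independent and uniform, and $\int\psi=0$. Using (1) to locate the support, we get
$$\iint\prod_{i\in T}\psi(h_i/\varepsilon_i)\;p\,d\mathbf y\,d\mathbf z=0. \tag{4}$$
All error bounds below are uniform in $\mathbf y$ and $\mathbf z$.

**Lemma 12.** *If $T\subset Fa_j$, then for almost every model, $p_{\mathbf g}$ is not flat for $(j,T,\vartheta)$.*

*Proof.* Fix $M$, and let $\mathcal N$ be the set of models satisfying (3) for some $\mathbf c\in\mathcal C_M$. It is relatively closed, because $\mathcal C_M$ is compact and each $\Lambda_\eta$ is continuous in $(\mathbf c,\mathbf g)$. We show that it is shy.

*The perturbation.* Choose $b\in C_c^\infty((1/(2M),4M)^T)$ such that $\partial_jb=\prod_{i\in T}y_i^{-1}$ on $[1/M,2M]^T$. For $s\ge1$, put $\eta_s=(8M^2)^{-s}$, with corresponding scales $\varepsilon_s$ and $\varepsilon_{s,i}$.

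For each $\ell\ge1$, fix an $\ell^{-2}$-net of $\mathcal C_M$, of size $N_\ell$. Divide the positive integers into consecutive nonempty blocks, with block $\ell$ of length $J_\ell$ satisfying $N_\ell2^{-J_\ell}\le1/\ell$. For $s$ in block $\ell$, let $\xi_s=\pm1/\ell$, with independent fair signs. Let $\boldsymbol\xi$ add to $g_j$ the function
$$\xi(\mathbf x_T)=\sum_s\xi_s\,\varepsilon_s^k\,b\big((x_i/\varepsilon_{s,i})_{i\in T}\big),$$
and leave the other components unchanged.

The terms have disjoint supports and $C^k$ norms $O(|\xi_s|)$. The series therefore converges in $C^k$, uniformly in the signs, and its law has compact support. It vanishes for $x_j\in\{0,1\}$.

*Its effect on the density.* Fix $\mathbf g\in\mathcal A$. We may assume that $\mathbf g+\boldsymbol\xi$ is a model for some choice of signs. Let $C_{ji}$ be the cofactors of row $j$ of $D\mathbf g$. They are Lipschitz and do not involve $g_j$, and
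$$p_{\mathbf g+\boldsymbol\xi}=p_{\mathbf g}+\sum_{i\in T}C_{ji}\,\partial_i\xi.$$

On $x_i=0$, row $i$ of the Jacobian is a multiple of the $i$th unit vector. Hence $C_{ji}=O(x_i)$ for $i\ne j$. On $x_j=0$, the Jacobian of a model equals $C_{jj}$ times its positive $(j,j)$ entry. Hence
$$m:=\int C_{jj}(\mathbf 0,\mathbf z)\,d\mathbf z>0.$$

At scale $\eta_s$ and for $\mathbf y\in[1/M,2M]^T$, only term $s$ contributes. Thus
$$p_{\mathbf g+\boldsymbol\xi}-p_{\mathbf g}=\varepsilon_s^{k-1}\Big(\xi_sC_{jj}(\mathbf 0,\mathbf z)\prod_{i\in T}y_i^{-1}+O(\eta_s)\Big).$$
By (2), uniformly in $\mathbf c$ and in the signs,
$$\Lambda_{\eta_s}(\mathbf c,p_{\mathbf g+\boldsymbol\xi})=\Lambda_{\eta_s}(\mathbf c,p_{\mathbf g})+m\xi_s+O(\eta_s). \tag{5}$$

*Counting signs.* By (2), we may subtract from $p_{\mathbf g}$ its Taylor polynomial of degree $k-2$ in $x_j$ without changing $\Lambda_\eta$. The remainder is $O(\varepsilon^{k-1})$. So $\mathbf c\mapsto\Lambda_\eta(\mathbf c,p_{\mathbf g})$ is Lipschitz, uniformly in $\eta$.

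Suppose $\mathbf g+\boldsymbol\xi\in\mathcal N$, with witness $\mathbf c$. Let $\mathbf c'$ be a point of the $\ell$th net within $\ell^{-2}$ of $\mathbf c$. Every $s$ in block $\ell$ satisfies $s\ge\ell$, so (3) and (5) give
$$|\Lambda_{\eta_s}(\mathbf c',p_{\mathbf g})+m\xi_s|\le C(\ell^{-2}+8^{-\ell}).$$
Here $C$ does not depend on the signs. For large $\ell$ the right side is less than $m/\ell=m|\xi_s|$. Then $\mathbf c'$ determines every sign in the block. Therefore
$$P(\mathbf g+\boldsymbol\xi\in\mathcal N)\le N_\ell2^{-J_\ell}\le1/\ell$$
for all large $\ell$, and this probability is zero. Take the union over $M$. ∎

**Lemma 13.** *Let $p\in C^{k-1}(Q)$ have a $k$-regular unmixing with $l\notin S_j$. Then $p$ is flat for $(j,\{j,l\},k+1)$.*

*Proof.* Here $x_j=\varepsilon y_j$, $x_l=\eta y_l$ and $\varepsilon=\eta^{k+1}$. We expand the three factors in (4) in the variable $y_j$.

First, Taylor's theorem gives $h_j/\varepsilon=c_jy_j+\pi+\rho$. Here $\pi$ is a polynomial in $y_j$ of degree at most $k-1$ with coefficients $O(\varepsilon)$, and $\rho=O(\varepsilon^{k-1})$. Neither depends on $y_l$. Since $k\ge2$,
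$$\psi(h_j/\varepsilon)=\sum_{a=0}^{k-1}\psi^{(a)}(c_jy_j)\frac{\pi^a}{a!}+\psi'(c_jy_j)\rho+O(\varepsilon^k).$$

Second, the derivative of order $a\le k$ of $\psi(h_l/\eta)$ in $x_j$ is $O(\eta^{-a})$, almost everywhere when $a=k$. Since $(\varepsilon/\eta)^k=\varepsilon^{k-1}\eta$,
$$\psi(h_l/\eta)=V+O(\varepsilon^{k-1}\eta),$$
where $V$ is a polynomial in $y_j$ of degree at most $k-1$. Moreover $V=\psi(c_ly_l)+O(\eta)$.

Third, $p=P+R$, where $P$ is a polynomial in $y_j$ of degree at most $k-2$ and $R=O(\varepsilon^{k-1})$. Moreover $P=p(\mathbf 0,\mathbf z)+O(\eta)$.

Multiply these expansions. The explicit terms containing neither $\rho$ nor $R$ integrate to zero in $y_j$, by (2). What remains is
$$\psi(c_jy_j)\psi(c_ly_l)R+\psi'(c_jy_j)\,\rho\,\psi(c_ly_l)\,p(\mathbf 0,\mathbf z)+O(\varepsilon^{k-1}\eta).$$
The second term integrates to zero in $y_l$, because $\rho$ does not depend on $y_l$. By (2), the first integrates to $\varepsilon^{k-1}\Lambda_\eta(\mathbf c,p)$. Equation (4) now gives $\Lambda_\eta(\mathbf c,p)=O(\eta)$. ∎

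**Lemma 14.** *Let $p\in C^{k-1}(Q)$ have an $r$-regular unmixing, with $k/2+1\le r\le k$. Let $|T|\ge2$, and suppose that no $i\in T$ satisfies $T\subset S_i$. Then $p$ is flat for $(j,T,1)$ for each $j\in T$.*

*Proof.* All scales equal $\eta$. Taylor expansion in $\mathbf x_T$ gives
$$h_i/\eta=c_iy_i+\pi_i+\rho_i.$$
Here $\pi_i$ is a polynomial in $\mathbf y$ of degree at most $r-1$ with coefficients $O(\eta)$, and $\rho_i=O(\eta^{r-1})$. For each $i$, choose $l(i)\in T\setminus S_i$. Neither $h_i$ nor its Taylor polynomial depends on $y_{l(i)}$, so $\rho_i$ does not either.

Put $\Psi=\prod_{i\in T}\psi(h_i/\eta)$. We claim that
$$\int\Psi\,\mathbf y^\beta\,d\mathbf y=O(\eta^k)\qquad(|\beta|\le k-2). \tag{6}$$
Expand each factor of $\Psi$ around $c_iy_i$ to order $k-1$, with error $O(\eta^k)$. Terms with at least two factors $\rho_i$, counted with multiplicity, are $O(\eta^{2r-2})=O(\eta^k)$.

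Every other term of $\Psi\mathbf y^\beta$ has the form
$$\prod_{i\in T}\psi^{(a_i)}(c_iy_i)\times(\text{polynomial of degree at most }L)\times(1\text{ or a single }\rho_{i'}).$$
Integrate first in $y_{l(i')}$, or in any coordinate if no $\rho_{i'}$ occurs. The result is zero by (2). This proves (6).

Write $p=P+R$, where $P$ is the Taylor polynomial of degree $k-2$ in $\mathbf x_T$ and $R=O(\eta^{k-1})$. By (4) and (6), $\iint\Psi R=O(\eta^k)$. Replacing $\Psi$ by $\prod_i\psi(c_iy_i)$ changes this integral by $O(\eta^k)$. By (2), the new integral is $\eta^{k-1}\Lambda_\eta(\mathbf c,p)$. ∎

**Proof of Theorem 6.** Exclude the exceptional sets of Lemma 12 for the finitely many probes with $T\subset Fa_j$. If $l\in Pa_j\setminus S_j$, Lemma 13 gives a contradiction. Hence $Fa_j\subset S_j$.

The map $\mathbf g$ is itself a $k$-regular unmixing, with graph contained in $\mathcal G$. This proves parts 1 and 2.

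For part 3, suppose that the graph of an unmixing $\mathbf h$ is contained in a DAG. Then $D\mathbf h$ is triangular in a topological order, so
$$p=\prod_i\partial_ih_i. \tag{7}$$
Each factor is nonzero and integrates to one in $x_i$. It is therefore positive, and it is the conditional density of $x_i$ given its parents in that DAG. Thus $\mathbf h$ is the Rosenblatt map. Applying this to both $\mathbf h$ and $\mathbf g$ gives $\mathbf h=\mathbf g$. ∎

The next lemma adapts Meek's polynomial argument to our model space. See Boeken et al. (2024) for other nonparametric versions.

**Lemma 15.** *If $\mathcal G$ is acyclic, then $p_{\mathbf g}$ is faithful for almost every model.*

*Proof.* It suffices to consider single nodes $a,b$ that are d-connected given a set $W$. Take a positive faithful binary network. Represent each bit by a half of $[0,1]$, which gives piecewise constant conditional densities. The expression in marginal densities
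$$\Delta=p_{abW}\,p_W-p_{aW}\,p_{bW}$$
is nonzero at the centre $\mathbf x^*$ of some cell.

Approximate the conditional densities by smooth positive ones, boundedly and pointwise away from the cuts. This gives a model with $\Delta(\mathbf x^*)\ne0$. So $\mathbf g\mapsto\Delta(\mathbf x^*)$ is a nonzero continuous polynomial on $\mathcal A$.

Choose a direction $\mathbf v$ on which its highest homogeneous part is nonzero. Every line parallel to $\mathbf v$ meets its closed zero set in finitely many points. That set is therefore shy, with $\boldsymbol\xi=t\mathbf v$ and $t$ uniform on $[0,1]$. Outside it, $x_a$ and $x_b$ are dependent given $\mathbf x_W$. ∎

**Proof of Theorem 8.** Part 1 follows from Lemmas 12 and 14. The case $|T|=1$ is trivial, and the skeleton claim is the case $|T|=2$.

Suppose $\mathcal G$ has no two-cycles, and let $\mathcal K$ be the graph of a sparsest unmixing. It contains the skeleton of $\mathcal G$. Comparison with $\mathbf g$ shows that it has no more edges than $\mathcal G$. It therefore has the same skeleton and no two-cycles. For a V-structure $a\to c\gets b$ of $\mathcal G$, apply part 1 to $\{a,b,c\}$. Only $c$ is adjacent to both other nodes, so $\mathcal K$ contains this V-structure. This proves part 2.

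Now let $\mathcal G$ be acyclic, and use Lemma 15 to assume faithfulness. Suppose $\mathcal K$ has a directed cycle, and take a shortest one. It has length at least three. It has no chord, since a chord in either direction would give a shorter directed cycle. Thus each of its nodes has exactly one $\mathcal K$-parent on the cycle.

The same cycle lies in the skeleton of $\mathcal G$. Its last node $c$ in a topological order of $\mathcal G$ has both cycle neighbours $a,b$ as $\mathcal G$-parents. By part 1, one of $a,b,c$ has the other two as $\mathcal K$-parents. This is a contradiction, so $\mathcal K$ is acyclic.

By (7), $p_{\mathbf g}$ factorizes over $\mathcal K$, and the unmixing is its Rosenblatt map. Consider a path $a-c-b$ with $a,b$ nonadjacent. Some set $W$ d-separates $a,b$ in $\mathcal K$. By faithfulness it also does so in $\mathcal G$. In either graph, $c$ is a collider on this path exactly when $c\notin W$. The graphs thus have the same V-structures and are Markov equivalent.

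Conversely, the Rosenblatt map of any Markov equivalent DAG is $C^{k-1}$, hence $r$-regular for $r\le k-1$. Its graph has at most as many edges as $\mathcal G$, so it is sparsest. ∎

**Proof of Theorem 9.** The maps in $\mathcal H_R$ are uniformly bi-Lipschitz. By the Arzelà–Ascoli theorem, $\mathcal H_R$ is compact in $C^{k-1}$. Each condition $\partial_lh_j\equiv0$ defines a closed subset containing the identity. All maxima in the algorithm therefore exist.

Let $L_\infty(\mathbf h)=E\log\det D\mathbf h(\mathbf x)$. The functions $\log\det D\mathbf h$ are uniformly bounded and uniformly Lipschitz. Divide $Q$ into cells with side of order $\tau=N^{-1/(2n+4)}$. Hoeffding's inequality and the Borel–Cantelli lemma, applied to the cell frequencies, give almost surely
$$\sup_{\mathcal H_R}|L_N-L_\infty|=O\big(\tau+\tau^{-n}\sqrt{\log N/N}\big)=o(1/\log N).$$

The difference $L_\infty(\mathbf g)-L_\infty(\mathbf h)$ is the Kullback–Leibler divergence from $p_{\mathbf g}$ to $\det D\mathbf h$. It is continuous in $\mathbf h$ and vanishes exactly for unmixings.

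If $l\notin Pa_j$, then $\mathbf g$ is feasible for $L_{lj}$, so $L^*-L_{lj}=o(1/\log N)$. If $l\in Pa_j$, Theorem 6 shows that no feasible map is an unmixing. By compactness, $L^*-L_{lj}$ then has a positive limit. Hence $\widehat{\mathcal G}=\mathcal G$ eventually.

Every limit point of $\widehat{\mathbf h}$ is then an unmixing with graph contained in $\mathcal G$. If $\mathcal G$ is acyclic, it equals $\mathbf g$ by (7). ∎

**Proof of Theorem 10.** Relabel so that the pair is $\{1,2\}$, and put $s=r+1$. Let $q$ be the marginal density of $(x_1,x_2,x_3)$, and write
$$P(u,v,z)=\int_0^u\!\!\int_0^v q(a,b,z)\,db\,da=uv+E(u,v,z).$$
Since $k-1\ge2s+2$, the norm $\|E\|_{C^{2s+2}}$ is as small as we wish when $\mathbf g$ is near the identity. We seek changes of variables
$$x_1=u+A(u,x_3),\qquad x_2=v+B(v,x_3)$$
that make $u$ and $v$ independent.

*The first change of variables.* Put $w=3z-1$ and
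$$K(u,z)=(u-w)_+^s-(1-u)(-w)_+^s-u(1-w)_+^s,$$
$$A(u,z)=\delta\Big(K(u,z)-\int_0^1K(u,z')\,dz'\Big).$$
Fix $\delta>0$ so that $|\partial_uA|\le\frac12$. The function $A$ is $s$-regular, vanishes at $u=0,1$, and has mean zero in $z$.

*The second change of variables.* Let $\mathcal B$ be the Banach space of functions $F(u,v)$ on $[0,1]^2$ with continuous derivatives $\partial_u^a\partial_v^bF$ for $b\le s$ and $a+b\le2s+1$. Let $\mathcal B_0$ be the subspace vanishing on the boundary.

Higher-order reflection in $u$, followed by a cutoff, extends $F\in\mathcal B_0$ to a function $\widetilde F$ on $[-1,2]\times[0,1]$. The extension is linear and bounded for the same derivatives. It vanishes near $u=-1,2$ and at $v=0,1$. Define
$$B_F(v,z)=\frac{3}{\delta\,s!}\,\partial_w^{s+1}\widetilde F(w,v).$$
Then $\|B_F\|_{C^s}\le C\|F\|_{\mathcal B}$, and $B_F$ vanishes at $v=0,1$. Taylor's formula with integral remainder gives
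$$\int_0^1B_F\,dz=0,\qquad\int_0^1AB_F\,dz=F.$$
Restrict $F$ to a fixed closed ball on which $|\partial_vB_F|\le\frac12$. Both changes of variables are then increasing diffeomorphisms of $[0,1]$. The joint distribution function of $(u,v)$ is
$$\int_0^1P(u+A,v+B_F,z)\,dz=uv+F+\bar E_F, \tag{8}$$
where
$$\bar E_F(u,v)=\int_0^1E(u+A,v+B_F,z)\,dz.$$

*An estimate.* On this ball, $F\mapsto\bar E_F$ maps into $\mathcal B$, with norm and Lipschitz constant at most $C\|E\|_{C^{2s+2}}$.

To see this, split the integral at $w=0$, $w=u$ and $w=1$. The function $A$ is polynomial on each piece, and its first $s-1$ derivatives in $u$ agree across $w=u$. The first $s$ derivatives of the integral in $u$ therefore produce no boundary term. Each further derivative in $u$ may produce a term evaluated on $w=u$.

In $\partial_u^a\partial_v^b\bar E_F$, such a term is differentiated at most $(a-s-1)+b\le s$ more times. The integral terms contain at most $b\le s$ derivatives of $B_F$. So every term involves at most $s$ derivatives of $B_F$ and $2s+1$ derivatives of $E$. One more derivative of $E$ gives the Lipschitz bound.

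*The fixed point.* Consider the equation
$$F(u,v)=v\bar E_F(u,1)+u\bar E_F(1,v)+\bar E_F(u,1)\bar E_F(1,v)-\bar E_F(u,v).$$
Its right side lies in $\mathcal B_0$, because $\bar E_F$ vanishes at $u=0$, at $v=0$ and at $(1,1)$. For small $E$, the estimate makes the right side a contraction of the ball into itself. At the fixed point, (8) equals
$$\big(u+\bar E_F(u,1)\big)\big(v+\bar E_F(1,v)\big).$$
Thus $u$ and $v$ are independent.

The density of $(u,v,x_3,\dots,x_n)$ is positive and $r$-regular, since $\partial_uA$ and $\partial_vB_F$ are $r$-regular. Apply its successive conditional distribution functions in this order. The result is a matched $r$-regular unmixing of $p_{\mathbf g}$. By independence, its first component depends only on $u$ and its second only on $v$. Therefore $S_1\subset\{1,3\}$ and $S_2\subset\{2,3\}$. ∎
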